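# How Often Should the Cohort Be Weighed? Minimax Rates for the Effect of Maintaining Baseline Weight

Claude

*Autonomous unpublished manuscript*

Running Head: Frequent Weighing

**Abstract:** Suppose the members of a cohort were weighed weekly or daily, and we wished to know how they would have fared had they never exceeded their baseline weight. Robins proposed for this purpose a structural nested mean model that describes only gains over a subject's previous maximum. We determine how much this model allows one to learn from $n$ subjects weighed $K$ times, when weight fluctuates like a random walk. (i) Even with one parameter and no confounding, the minimax error is of order $\min(1,K^{1/4}n^{-1/2})$, so no estimator is consistent uniformly in $K$. (ii) If the mean outcome is also a Lipschitz function of the weight history, the minimax error is of order $\min(K^{1/4}n^{-1/2},n^{-1/3})$. The cube-root rate is attained by a new g-estimator that uses a window of person-time after each record weight and allows for measured time-varying confounders. (iii) Under the Lipschitz condition alone, the minimax error is of order $1/\log n$ once $K\ge(\log n)^3$. Thus neither assumption by itself gives a polynomial rate uniformly in $K$, but the two together do.

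## 1 Introduction

Imagine a diet, begun at age 18, that restricts a man's calories whenever he is about to exceed his weight at that age and otherwise leaves him alone. Robins [1] showed how to estimate mean utility under this diet by g-estimation of a structural nested mean model (SNMM). His model describes only the effect of a gain in body mass index (BMI) above the subject's previous maximum. It says nothing about losing or regaining weight, and is therefore less likely to be misspecified than a conventional SNMM.

What does this robustness cost? The model concerns only those visits at which a subject sets a personal record, and the more often he is weighed, the smaller the fraction of such visits. I show that the information about the effect of the diet vanishes along with this fraction. In the simplest example, with 57 years of monthly weighings, the efficient variance is more than 60 times that under a model in which every change in BMI has the same effect per unit. With daily weighings the factor exceeds 340. I then show how much of the loss a weak continuity assumption can repair.

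The diet depends on the natural value of treatment [3]. Threshold interventions of this kind on a continuous exposure are known not to be pathwise differentiable in the nonparametric model [4]. A parametric SNMM restores root-$n$ estimation when $K$ is fixed [1, 2, 5]. Sun and Crawford [6] study the bias caused by too coarse a time grid, whereas the difficulty here comes from a fine one. Smoothness has been used in place of overlap for a single treatment time [7, 8].

The closest estimator I know is that of Ghosh and Wager [9]. They pool person-time near a cutoff in a dynamic regression discontinuity design, and assume twice-differentiable regressions to estimate the effect of moving the cutoff infinitesimally. Our parameter is a slope at a boundary, as in a kink design [10], but we shall need no continuity of that slope. I know of no earlier minimax rate for the effect of Robins's diet, and of no estimator of it whose error is controlled uniformly in $K$.

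Section 2 describes the data and gives an informal account of the argument. Section 3 states the results, and Section 4 discusses unmeasured confounding and measurement error. The longer proofs are in Appendices 1–3.

## 2 Estimation of an overall effect from frequent weighings

### 2.1 The Data and the Model

Take the length of follow-up as the unit of time. Each of $n$ independent, identically distributed subjects is seen at visits $m=0,\dots,K$, spaced $h=1/K$ apart, and has a utility $Y$ recorded at the end. Let $B_m$ be his BMI and $H_m$ his entire measured history, including BMI, through visit $m$. Write $\mathcal G_m=(H_m,B_{m+1})$ and
$$M_m=\max_{j\le m}B_j,\quad D_m=M_m-B_m,\quad A_m=M_{m+1}-M_m,\quad \Xi_m=I(B_{m+1}\ge M_m).$$
Call visit $m$ a *record* if $D_m=0$. Thus visit 0 is a record, and $\Xi_m=1$ exactly when visit $m+1$ is one. Sums over $m$ run from $0$ to $K-1$, $\|\cdot\|_p$ is the $L^p$ norm, and $\mathbb P_n$ is the sample average.

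Let $Y_m$ be the utility had BMI been prevented from exceeding $M_m$ after visit $m$, so that $Y_K=Y$. Our target is $\theta=E[Y_0]$. The next two assumptions are those of [1, Section 3.1].

**Comparability (CO) Assumption:** $A_m$ is independent of $Y_m$ given $H_m$ and $\Xi_m=1$.

**SNMM:** $E[Y_{m+1}-Y_m\mid H_m,A_m]=\beta^{*T}R_mA_m$, where $R_m$ is a known vector function of $H_m$.

Put $S=\sum_mR_mA_m$ and $F=Y-\beta^{*T}S$. Summing the SNMM over visits gives $\theta=E[F]$. Summing from $m$ onward shows that, when $A_m>0$, $E[F\mid\mathcal G_m]$ differs from $E[Y_m\mid H_m,A_m]$ by a function of $H_m$. Hence, by CO,
$$E[F\mid H_m,B_{m+1}=b]\ \text{ does not depend on } b \text{ for } b>M_m. \tag{1}$$

### 2.2 Fluctuations in Weight

**Weight Dynamics (WD) Assumption:** Given $H_m$, the change $B_{m+1}-B_m$ is normal with mean $\mu_mh$ and variance $\sigma_m^2h$. Here $\mu_m$ and $\sigma_m$ are functions of $H_m$ with $|\mu_m|\le C_0$ and $1/C_0\le\sigma_m\le C_0$.

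No Markov property is assumed. Exercise or blood pressure may both respond to past weight and determine future weight. I take $\mu_m$ and $\sigma_m$ as known until Remark 2, and assume throughout that $|R_m|$, $|\beta^*|$ and $\|Y\|_4$ are at most $C_0$. After a death one may append fictitious weights and set $R_m=0$.

Our lower bounds hold even in the following unconfounded special case.

**The Random Walk Instance:** There are no covariates, $B_0=0$, and the changes $\xi_m=B_{m+1}-B_m$ are independent $N(0,h)$. A weight history $x$ produces utility $f(x)+e$, where $f$ is unknown and $e$ is an independent standard normal. Under the time $m$ diet, BMI evolves by $x_{j+1}=\min(x_j+\xi_j,M_m)$ for $j\ge m$.

Since $D_{j+1}=(D_j-\xi_j)_+$, the dieting subject has $x_j=M_m-D_j$. In particular CO holds and $\theta=E[f(-D)]$. The diet freezes the maximum and leaves the history $D$ unchanged. Therefore, for every function $g$,
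$$f(B)=b\{M_K-g(D)\}\quad\text{implies}\quad Y_{m+1}-Y_m=bA_m. \tag{2}$$
Every such $f$ satisfies the SNMM with $R_m=1$ and $\beta^*=b$, and even preserves ranks.

### 2.3 A Simplified Description

This subsection is informal. A random walk sets about $\sqrt K$ records in $K$ steps, and each exceeds the last by about $1/\sqrt K$. The total gain is thus of order one. But g-estimation learns from the variation in the size of these gains, and their variances sum to only $1/\sqrt K$.

The remedy is to use also the $w$ visits that follow each record. These make up a fraction $\eta\approx\sqrt{w/K}$ of all person-time, and the model does not apply to them. However, the effect of a unit gained at such a visit equals the effect of a unit gained at the *next* record, which the model does describe, plus the effect of carrying that unit in the meantime. Any given visit lies in the "meantime" of at most $w$ of the visits we use. So the estimating equation has bias of order $w/K=\eta^2$ and slope of order $\eta$. The estimator then has bias $\eta$ and variance $1/(n\eta)$, which balance at $\eta=n^{-1/3}$.

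## 3 How well can the effect of the diet be estimated?

### 3.1 Case 1: The SNMM alone

Choose functions $Q_m$ of $H_m$, of the same dimension as $R_m$, with $|Q_m|\le C_0$. The g-estimator of [1] is based on
$$G_0=\sum_m\Xi_mQ_m(A_m-\alpha_m),\qquad \alpha_m=E[A_m\mid H_m,\Xi_m=1].$$
By (1), $E[G_0F]=0$, so one may estimate $\beta^*$ by solving $\mathbb P_n[G_0(Y-\beta^TS)]=0$.

Consider the random walk instance with $R_m=Q_m=1$ at the null $f=0$. When $\Xi_m=1$, $E[S\mid\mathcal G_m]$ equals $A_m$ plus a function of $H_m$. Hence
$$E[G_0S]=E[G_0^2]=I_K:=\sum_mE\big[\Xi_m\operatorname{var}(A_m\mid H_m,\Xi_m=1)\big],$$
and the estimator has asymptotic variance $1/I_K$. This is the semiparametric efficiency bound. Indeed $\sum_m\Xi_m\alpha_m$ is a function of $D$, so by (2) the family $f=bG_0$ is a submodel with $\beta^*=b$, and its Fisher information is $I_K$.

A standard normal conditioned to exceed a nonnegative threshold has variance at most $1-2/\pi$ [11]. By Sparre Andersen's theorem, visit $m\ge1$ is a record with probability $\binom{2m}{m}4^{-m}\le(\pi m)^{-1/2}$ [12, Ch. XII]. Thus
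$$I_K\le(1-2/\pi)\,\frac{2}{\sqrt{\pi K}}<\frac{0.42}{\sqrt K}.$$
By contrast, the model $f=\beta B_K$ has information 1. Taking $K=57\times12$ and $K=57\times365$ gives the factors quoted in the Introduction. Additional weighings can reduce the information because the model itself becomes weaker as the grid is refined.

### 3.2 Case 2: The SNMM with bounded timing effects

#### 3.2.1 The assumption

For a random variable $V$, suppose $b\mapsto E[V\mid H_m,B_{m+1}=b]$ is locally absolutely continuous. Let $Z_m$ be its derivative at $b=B_{m+1}$, and set $Z_K=0$. Define
$$\delta_m=Z_m-E[Z_{m+1}\mid\mathcal G_m],\qquad \langle V\rangle=\sum_mE|\delta_m|,$$
with $\langle V\rangle=\infty$ if the slopes do not exist or are not integrable. In the absence of confounding, $\delta_m$ is the effect on $V$ of gaining a unit of BMI one visit sooner.

**Bounded Timing Effects (BT) Assumption:** $\langle F\rangle\le\Lambda$.

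Since $\langle\cdot\rangle$ is a seminorm, it suffices to bound it for $Y$ and for the components of $S$. Roughly, carrying an extra pound for one day should matter about a thirtieth as much as carrying it for a month. BT is a condition on the observed law, and it does not require changes below the previous maximum to be unconfounded.

**Remark 1:** Lipschitz dependence on the weight history implies BT. Here and below, "Lipschitz" refers to the norm $\max_m|x_m|$. Suppose $\sigma_m=1$, and let $W_m=B_m-B_0-h\sum_{j<m}\mu_j$. Suppose $H_m$ is a function of $W_1,\dots,W_m$ and of other causes $\omega$ that are independent of $W$. If $V=\varphi(W,\omega)$ with $\varphi$ $\Lambda$-Lipschitz in $W$, then
$$Z_m=E\Big[\sum_{j>m}\partial_j\varphi\ \Big|\ \mathcal G_m\Big],\qquad \delta_m=E[\partial_{m+1}\varphi\mid\mathcal G_m].$$
Since $\sum_j|\partial_j\varphi|\le\Lambda$ almost everywhere, $\langle V\rangle\le\Lambda$.

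#### 3.2.2 A window g-estimator

For $1\le w\le K$, let $J_m=1$ if one of the visits $m-w+1,\dots,m$ is a record, and let $J_m=0$ otherwise. Define
$$G_w=\sum_mJ_mQ_m(B_{m+1}-B_m-\mu_mh).$$
Unlike $G_0$, this uses losses as well as gains. For $w=0,1,\dots,K$ let
$$\hat\beta_w=\{\mathbb P_n[G_wS^T]\}^{-1}\mathbb P_n[G_wY],$$
projected onto the ball $|\beta|\le C_0$ and set to zero if the inverse does not exist. Put
$$\hat\theta_w=\mathbb P_n[Y-\hat\beta_w^TS],\qquad \eta_w=\sqrt{\max(w,1)/K}.$$

Henceforth $c$ and $C$ denote positive constants that may change from line to line. They depend only on $C_0$, the constant $c_0$ below, the dimension of $\beta$, and the order of any moment being bounded. They never depend on $n$, $K$, $w$ or $\Lambda$.

**Theorem 1:** Assume CO, the SNMM and WD.

(a) Suppose the least singular value of $E[G_wS^T]$ is at least $c_0\eta_w$. Then
$$E|\hat\beta_w-\beta^*|+E|\hat\theta_w-\theta|\le
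\begin{cases}CK^{1/4}n^{-1/2}&\text{if } w=0,\\[2pt] C\{(n\eta_w)^{-1/2}+\Lambda\eta_w\}&\text{if } w\ge1\text{ and BT holds.}\end{cases}$$

(b) Let $R_m=Q_m=1$. Suppose $\langle S\rangle\le C_0$, and the slopes of $S$ satisfy $Z_m\ge c_0$ whenever $\Xi_m=1$. Then $E[G_wS]\ge c\eta_w$ for all $0\le w\le cK$, so the conclusion of (a) holds for these $w$.

The hypothesis in (a) is the usual rank condition for g-estimation, scaled by the fraction of person-time used. The slope condition in (b) says that a higher record raises one's expected lifetime maximum. The conditions of (b) hold in the random walk instance, where $S=M_K$ is 1-Lipschitz and has slope 1 at records.

**Remark 2:** Suppose we use estimates satisfying $|\hat\mu_m-\mu_m|+\sqrt K|\hat\sigma_m-\sigma_m|\le\rho$ at all visits, with $\rho\to0$. The derivatives of $\alpha_m$ in $\mu_m$ and $\sigma_m$ are $O(h)$ and $O(\sqrt h)$. So $G_w$ changes by at most $C\rho h$ times the number of visits used. By Lemma A1, $\mathbb P_n[G_wF]$ and $\mathbb P_n[G_wS^T]$ change by $O_p(\rho\eta_w)$, which adds $O_p(\rho)$ to the errors in Theorem 1. In particular, parametric accuracy, $\rho=O_p(n^{-1/2})$, does not affect the rates in probability.

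#### 3.2.3 Can any estimator do better?

For $1\le\Lambda\le\infty$, let $\mathcal S(\Lambda)$ consist of the random walk instances in which $f$ is $\Lambda$-Lipschitz, $\|f(B)\|_4\le1$, and the SNMM holds with $R_m=1$ and $|\beta^*|\le1$. The choice $\Lambda=\infty$ imposes no continuity.

**Theorem 2:** For all $n,K\ge1$ and $1\le\Lambda\le\infty$, up to universal constants,
$$\inf_{\hat\theta}\sup_{\mathcal S(\Lambda)}E|\hat\theta-\theta|\ \asymp\ r:=\min\Big\{1,\ \frac{K^{1/4}}{\sqrt n},\ \Big(\frac{\Lambda}{n}\Big)^{1/3}\Big\}.$$
The same is true with $\beta^*$ in place of $\theta$.

**Proof of the upper bound:** By Remark 1, $\langle F\rangle\le\Lambda+1\le2\Lambda$. If $r=1$, estimate both parameters by zero. If $r$ equals the second term, use $w=0$. Otherwise $K\ge(n\Lambda^2)^{2/3}$, and we take
$$w=\lceil K(n\Lambda^2)^{-2/3}\rceil .$$
Both terms in Theorem 1(a) are then of order $(\Lambda/n)^{1/3}$. If this $w$ is too large for Theorem 1(b), then $n\Lambda^2\le C$, so $r\ge c$ and zero again suffices. ∎

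The lower bound is proved in Appendix 2. The upper bound used only Theorem 1. So $r$ is also the minimax rate over all laws that satisfy CO, the SNMM, WD, BT and the conditions of Theorem 1(b), with $C_0\ge3$ and $c_0\le1$, since that class contains the two laws of Appendix 2. Measured time-varying confounding thus costs only a constant factor.

For fixed $\Lambda$ the transition occurs at $K\asymp n^{2/3}$. Below it, the original g-estimator has the optimal rate. Above it, the window improves the rate by the factor $(K/n^{2/3})^{1/4}$.

### 3.3 Case 3: Could we dispense with the SNMM?

One might suspect that in Case 2 the Lipschitz assumption does all the work. It does not. Let $\mathcal L$ consist of the random walk instances with $f$ 1-Lipschitz and $\|f(B)\|_4\le1$, with no SNMM assumed.

**Theorem 3:** For all sufficiently large $n$ and all $K\ge(\log n)^3$, up to universal constants,
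$$\inf_{\hat\theta}\sup_{\mathcal L}E|\hat\theta-\theta|\asymp\frac1{\log n}.$$

The proof is in Appendix 3. Its idea is that a dieting subject returns to his baseline weight many times without crossing it, and that an observed subject imitates each return with probability at most one half.

In summary, for $K\ge n^2$ the minimax errors are as follows.

| Assumption | Minimax error for $E[Y_0]$ |
|---|---|
| SNMM alone | $1$ |
| Lipschitz utility alone | $1/\log n$ |
| Both | $n^{-1/3}$ |

## 4 Unmeasured Confounding and Measurement Error

Robins also allows comparability to fail in identifiable subgroups, such as subjects who are over 70 or have a diagnosed chronic disease. Suppose CO holds only before a stopping time $m^\dagger\le K$ of the observed history. If we set $Q_m=0$ for $m\ge m^\dagger$, Theorem 1(a) remains true, as shown at the end of Appendix 1.

The lower bounds carry over to any larger model containing the classes above, including one that allows reverse causation by preclinical disease. I have not proved matching upper bounds in that setting, where a failure time model must be fitted as well.

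Finally, I have taken BMI to be recorded without rounding or error. Robins [1, Section 6] suggested lengthening the interval between measurements as a defense against measurement error and short-term fluctuations. Our results show that the interval matters even when weight is measured perfectly and the model is correct. The best window depends on $\Lambda$, so in practice one should report estimates for several windows.

## Appendix 1: Proof of Theorem 1

We use the Burkholder–Rosenthal (BR) inequality [13]. For martingale differences $d_m$ and $p\ge2$,
$$E\max_k\Big|\sum_{m\le k}d_m\Big|^p\le C\Big\{E\Big(\sum_mE[|d_m|^2\mid\text{past}]\Big)^{p/2}+\sum_mE|d_m|^p\Big\}.$$
Fix $1\le w\le K$ and write $\eta=\eta_w$. Let $s$ be a stopping time of $(H_m)$. WD has three consequences.

(F1) $E[A_m^p\mid H_m,\Xi_m=1]\le Ch^{p/2}$. Indeed $A_m/(\sigma_m\sqrt h)$ is the excess of a standard normal over a threshold of at least $-C_0^2$. Since the normal hazard is increasing, this excess is stochastically decreasing in the threshold.

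(F2) $E[(M_{(s+w)\wedge K}-M_s)^p\mid H_s]\le C\eta^p$. This follows from BR, the drift contributing at most $C_0\eta^2$.

(F3) If $s+w\le K$, then $P(B_{s+w}-B_s\ge c\eta\mid H_s)\ge c$. To see this, first replace the drifts after $s$ by zero, leaving all other conditional laws unchanged. The increment then has mean zero, second moment at least $c\eta^2$, and fourth moment at most $C\eta^4$. By Hölder's inequality its positive part has mean at least $c\eta$, and the Paley–Zygmund inequality gives the claim for the driftless law. The likelihood ratio of that law to the true law has conditional second moment at most $\exp(C_0^4)$, so Cauchy–Schwarz transfers the claim to the true law.

Let $s_1=0$, and let $s_{i+1}$ be the first record in $[s_i+w,K-1]$, if there is one. Let $\nu$ be the number of $s_i$ so defined, and let $N_w=\sum_mJ_m$.

**Lemma A1:** $\|\nu\|_p\le C/\eta$ for each $p$, $E\nu\ge c/\eta$, and $w(\nu-1)\le N_w\le2w\nu$. When $w=1$, $N_1=\nu\ge\sum_m\Xi_m$.

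**Proof:** Every record before $K$ lies in some $[s_i,s_i+w)$. These intervals are disjoint, and for $i<\nu$ they lie in $[0,K-1]$ and have $J_m=1$ throughout. This gives the bounds on $N_w$. When $w=1$, $\nu$ counts all records before $K$, including visit 0.

Put $U_i=M_{(s_i+w)\wedge K}-M_{s_i}$. By (F3), $E[U_i\mid H_{s_i}]\ge c\eta$ whenever $s_i+w\le K$, and this inequality on $s_i$ holds for all $i<\nu$. Also $\sum_{k\ge i}U_k\le M_K-M_{s_i}$, whose conditional mean is at most $C$ by (F2). Hence $E[\nu-i\mid H_{s_i}]\le C/\eta$ on $\{\nu\ge i\}$. By Markov's inequality, $P(\nu\ge i+k\mid\nu\ge i)\le1/2$ for $k=\lceil2C/\eta\rceil$. Iterating gives the moment bounds.

For the lower bound, let $U_i'$ be the first positive $A_m$ with $m\ge s_i+w$, or zero if there is none. Consider any $m$ with $A_m>0$, and the last $s_i\le m$. If $m<s_i+w$, then $A_m$ is counted in $U_i$. Otherwise there is no record in $[s_i+w,m]$, and $A_m=U_i'$. Thus $M_K-B_0\le\sum_{i\le\nu}(U_i+U_i')$. By (F1) and (F2), the right side has mean at most $C\eta E\nu$. By (F3) with $s=0$ and $w=K$, the left side has mean at least $c$. ∎

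Let $\tau_m$ be the first $j\ge m$ with $\Xi_j=1$, or $K$ if there is none. It is a stopping time of $(\mathcal G_j)$. We shall use the following pathwise fact:
$$\text{for each } j<K,\text{ at most } w \text{ indices } m\le j \text{ have } J_m=1 \text{ and } \tau_m>j. \tag{3}$$
Indeed, for such an $m$ there is no record among visits $m+1,\dots,j+1$. All these $m$ therefore have the same most recent record $k$, and they lie in $[k,k+w)$.

**Lemma A2:** If $\langle V\rangle<\infty$, the slopes of $V$ satisfy
$$\sum_mE\big[J_m\,\big|Z_m-E[Z_{\tau_m}\mid\mathcal G_m]\big|\big]\le w\langle V\rangle .$$

**Proof:** The process $Z_k+\sum_{j<k}\delta_j$ is a martingale. By optional stopping,
$$Z_m-E[Z_{\tau_m}\mid\mathcal G_m]=E\Big[\sum_{m\le j<\tau_m}\delta_j\ \Big|\ \mathcal G_m\Big].$$
Since $J_m$ is a function of $H_m$, the sum in the lemma is at most $E\sum_j|\delta_j|\sum_{m\le j}J_mI(\tau_m>j)$. Now apply (3). ∎

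Passing to the next visit to a random set is the device behind the balayage formula of martingale theory [14, Ch. VI].

**Proof of (a):** For $w\ge1$, Gaussian integration by parts given $H_m$ yields
$$E[G_wV]=h\sum_mE[J_mQ_m\sigma_m^2Z_m]. \tag{4}$$
This is a policy-gradient identity; compare [15]. For $V=F$, equation (1) and the convention $Z_K=0$ give $Z_{\tau_m}=0$. Lemma A2 then gives
$$|E[G_wF]|\le Chw\Lambda=C\Lambda\eta^2 .$$
For $w=0$ we have $E[G_0F]=0$.

Now let $w\ge0$, and write $G=G_w$ and $\eta=\eta_w$. The summands of $G$ are martingale differences, where for $w=0$ the past at step $m$ is $(H_m,\Xi_m)$. Let $N=N_{\max(w,1)}$. By BR, (F1) and Lemma A1,
$$E|G|^4\le Ch^2E[N^2]\le C\eta^2 .$$
By (F2), $\|S\|_4+\|F\|_4\le C$. Hence $\|GS^T\|_2+\|GF\|_2\le C\sqrt\eta$.

By Chebyshev's inequality, $\mathbb P_n[GS^T]$ is within $c_0\eta/2$ of its mean, except on an event of probability at most $C/(n\eta)$. Off that event,
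$$|\hat\beta_w-\beta^*|\le\frac{2\,|\mathbb P_n[GF]|}{c_0\eta},$$
and on it the error is at most $2C_0$. Therefore
$$\|\hat\beta_w-\beta^*\|_2\le C\{(n\eta)^{-1/2}+|E[GF]|/\eta\}.$$
Finally, $\hat\theta_w-\theta=(\mathbb P_nF-EF)-(\hat\beta_w-\beta^*)^T\mathbb P_nS$, and Cauchy–Schwarz completes the proof. ∎

**Proof of (b):** Let $w\ge1$ and $V=S$. Then $Z_{\tau_m}\ge c_0I(\tau_m<K)$. By (3), at most $w$ indices have $J_m=1$ and $\tau_m=K$. So (4) and Lemmas A1 and A2 give
$$E[G_wS]\ge ch(EN_w-w)-Chw\ge c\eta-C\eta^2,$$
which is at least $c\eta/2$ when $w/K$ is small enough.

Let $w=0$. Given $H_m$ and $\Xi_m=1$, the variable $E[S\mid\mathcal G_m]-c_0A_m$ is nondecreasing in $A_m$, and so has nonnegative covariance with it. Thus
$$E[G_0S]\ge c_0\sum_mE\big[\Xi_m\operatorname{var}(A_m\mid H_m,\Xi_m=1)\big].$$
When $D_m=0$, the threshold in (F1) lies in $[-C_0^2,C_0^2]$, so the $m$th term has conditional mean at least $ch$ given $H_m$. Hence $E[G_0S]\ge chEN_1\ge c\sqrt h$. ∎

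**The extension in Section 4:** Now (1) holds only for $m<m^\dagger$, which still gives $E[G_0F]=0$. For $m<m^\dagger$, the slope $Z_{\tau_m}$ of $F$ vanishes unless $\tau_m\ge m^\dagger$, in which case $\tau_m=\tau_{m^\dagger}$. By (3), at most $w$ such $m$ have $J_m=1$. Optional stopping gives $E|Z_\tau|\le\langle F\rangle$ for every stopping time $\tau\le K$. So the bound on $|E[G_wF]|$ at most doubles, and the rest of the proof is unchanged. ∎

## Appendix 2: The Lower Bound in Theorem 2

We work in the random walk instance. By (2), we need a function of $D$ that is close to $M_K$ and has a small Lipschitz constant. The idea comes from Lévy's theorem that the maximum of a Brownian motion is the local time of its distance below that maximum [14, Ch. VI]. The error $K^{-1/4}$ in recovering a local time from $K$ observations is classical [16]. Here we also need a global Lipschitz bound at every scale.

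**Lemma A3:** For every $K$ and every $\epsilon\in[K^{-1/2},1]$, there is a $(2/\epsilon)$-Lipschitz function $g$ with $\|M_K-g(D)\|_4\le C\sqrt\epsilon$.

**Proof:** *Step 1: a single scale.* Fix $a\in[\sqrt h,1]$ and $p\ge2$. Put
$$\psi(x)=a(e^{x/a}-1),\qquad\lambda=e^{h/(2a^2)}-1,\qquad T_a=\lambda a\sum_me^{-D_m/a}.$$
Considering the cases $\xi_m\le D_m$ and $\xi_m>D_m$ separately shows that
$$\psi(A_m)=ae^{(\xi_m-D_m)/a}-ae^{-D_{m+1}/a}.$$
Summing over $m$ gives
$$\sum_m\psi(A_m)=T_a+\mathcal N+a(1-e^{-D_K/a}),\qquad \mathcal N=\sum_mae^{-D_m/a}(e^{\xi_m/a}-1-\lambda). \tag{5}$$
The terms of $\mathcal N$ are martingale differences. Since $\sqrt h\le a$, their conditional absolute moments of each order $q\ge2$ are at most $Ch^{q/2}e^{-D_m/a}$. Also $h\sum_me^{-D_m/a}\le2aT_a$ and $h\le a$. So BR gives
$$\|\mathcal N\|_p\le C\sqrt a\,(1+\|T_a\|_p^{1/2}). \tag{6}$$

Continue the walk indefinitely. Its successive positive $A_m$ are its ladder heights $\mathcal H_1,\mathcal H_2,\dots$, which are independent and identically distributed. As in (F1), $\mathcal H_i/\sqrt h$ is stochastically smaller than the absolute value of a standard normal. Let $\kappa=E\psi(\mathcal H_1)/E\mathcal H_1$. Since $x\le\psi(x)\le xe^{x/\sqrt h}$ for $x\ge0$, we have $1\le\kappa<\infty$. Moreover the variables $u_i=\psi(\mathcal H_i)/\kappa-\mathcal H_i$ have mean zero and satisfy $\|u_i\|_p\le C\sqrt h$.

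Let $k^*=\sum_m\Xi_m$. Then $k^*+1$ is the index of the first ladder epoch after $K$, so it is a stopping time for the sequence of ladder cycles. By BR and Lemma A1,
$$\Big\|\sum_{i\le k^*}u_i\Big\|_p\le\Big\|\max_{k\le k^*+1}\Big|\sum_{i\le k}u_i\Big|\Big\|_p\le Ch^{1/4}\le C\sqrt a .$$
The sum on the left equals $\kappa^{-1}\sum_m\psi(A_m)-M_K$.

Set $g_a=T_a/\kappa$. Combining the last bound with (5), (6) and $\kappa\ge1$ gives
$$\|g_a-M_K\|_p\le C\sqrt a\,(1+\|g_a\|_p^{1/2}).$$
Since $\|M_K\|_p\le C$ and $\|g_a\|_p$ is finite, this forces $\|g_a\|_p\le C$. Therefore
$$\|g_a-M_K\|_p\le C\sqrt a. \tag{7}$$

*Step 2: combining scales.* The function $\log g_a$ is $(1/a)$-Lipschitz in $D$, so $g_a$ is steep only where it is large. We therefore use a coarser scale for larger values. Let
$$\chi_j(x)=\min\{(x-j+1)_+,1\},\qquad a_j=j^3\epsilon,\qquad j^*=\lfloor\epsilon^{-1/3}\rfloor,\qquad g=\sum_{j=1}^{j^*}\chi_j(g_{a_j}).$$
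The map $u\mapsto\chi_j(e^u)$ is $j$-Lipschitz, so $g$ has Lipschitz constant at most $\sum_jj/a_j\le2/\epsilon$.

Write $\Delta_j=|g_{a_j}-M_K|$. Since $\sum_{j\le j^*}\chi_j(x)=\min(x,j^*)$ for $x\ge0$,
$$|g-M_K|\le(M_K-j^*)_++\sum_{j\le j^*}\Delta_j\,I(1+M_K+\Delta_j\ge j).$$
The first term is at most $M_K^3/j^{*2}$, whose $L^4$ norm is at most $C\epsilon^{2/3}$. By (7) and Markov's inequality for 24th moments, the $j$th summand has $L^4$ norm at most
$$\|\Delta_j\|_8\,P(1+M_K+\Delta_j\ge j)^{1/8}\le Cj^{3/2}\sqrt\epsilon\;j^{-3}.$$
Summing over $j$ proves the lemma. ∎

**Proof of the lower bound:** For a small constant $c_1>0$, take
$$\epsilon=\max\{K^{-1/2},(n\Lambda^2)^{-1/3}\},\qquad b=c_1\min\{1,(n\epsilon)^{-1/2}\}=c_1r.$$
Compare $f_0=0$ with
$$f_1=b\{M_K-g(D)-E[M_K-g(D)]\}.$$
By (2), $f_1$ satisfies the SNMM with $\beta^*=b$. Since $D$ is a 2-Lipschitz function of $B$, both $f_1$ and $f_1-bM_K$ have Lipschitz constant at most $5b/\epsilon\le5c_1\Lambda$. Also $\|f_1\|_4\le Cc_1$. So both laws lie in $\mathcal S(\Lambda)$, and satisfy BT, when $c_1$ is small.

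The Kullback–Leibler divergence between the two samples is
$$n\|f_1\|_2^2/2\le Cnb^2\epsilon\le Cc_1^2 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$ for small $c_1$. The values of $\beta^*$ differ by $b$, and the values of $\theta$ differ by $bEM_K\ge b/\sqrt{2\pi}$.

Le Cam's two-point bound states that if two laws are within total variation distance $1/2$ and their parameters differ by $d$, then every estimator has mean absolute error at least $d/4$ under one of them. This completes the proof. ∎

## Appendix 3: Proof of Theorem 3

**Lower bound:** Use the times $s_i$ of Lemma A1. Let $\nu'$ count those $i$ with $s_i+w\le K$ and $B_{s_i+w}-B_{s_i}\le-\eta$. With $\Phi$ the standard normal distribution function, $E\nu'\ge\Phi(-1)(E\nu-1)$, and $\nu'\le\nu$. By Lemma A1 and the Paley–Zygmund inequality, there is $c_2>0$ such that $P(\nu'\ge c_2/\eta)\ge c$ whenever $\eta$ is small enough.

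Take $k=\lceil\log_2(2n)\rceil$ and $w=\lfloor c_2^2K/k^2\rfloor$. For large $n$ we have $w\ge1$, $c_2/\eta\ge k$ and $\eta\asymp1/\log n$.

Let $\mathcal C$ be the set of histories $x\le0$ for which there are visits $u_1<v_1<\dots<u_k<v_k$ with $x_{u_i}=0$ and $x_{v_i}\le-\eta$. If $\nu'\ge k$, then $-D\in\mathcal C$. Hence
$$f_1(x)=\{\eta/4-\operatorname{dist}(x,\mathcal C)\}_+$$
defines a member of $\mathcal L$ with $\theta=Ef_1(-D)\ge c\eta$.

If $f_1(B)>0$, the observed walk passes $k$ times from above $-\eta/4$ to below $-3\eta/4$ without ever reaching $\eta/4$. By symmetry, a walk started at $-\eta/4$ leaves $[-3\eta/4,\eta/4]$ through the bottom with probability $1/2$. Starting higher can only lower this probability. By the strong Markov property,
$$P\{f_1(B)>0\}\le2^{-k}\le1/(2n).$$
So the samples under $f_1$ and under $f_0=0$ are within total variation distance $1/2$, and the two-point bound applies.

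**Upper bound:** We reweight the observed subjects to imitate a diet with a small tolerance $a$. Regard $B_m$ as $X_{m/K}$ for a standard Brownian motion $X$ on $[0,1]$, independent of $e$. For $a>0$, put $\phi(x)=\cos\{\pi x_+/(2a)\}$ and
$$L^a=\phi(X_1)\exp\Big\{\frac{\pi^2}{8a^2}\int_0^1I(X_t>0)\,dt\Big\}\,I\big(\max_tX_t<a\big).$$
This is a ground-state change of measure. By Itô's formula, $L^a$ is the terminal value of a bounded martingale that starts at one and is stopped when $X$ reaches $a$. By Girsanov's theorem [14, Ch. VIII], under the law $P^a$ with density $L^a$ the process
$$W^a_t=X_t+\Gamma_t,\qquad\Gamma_t=\int_0^t|\phi'/\phi|(X_s)\,ds,$$
is a Brownian motion, and $X<a$ throughout.

Write $W=W^a$ and $\bar W_t=\max_{s\le t}W_s$. The nondecreasing process $\Gamma$ grows only while $X>0$, that is, while $\Gamma<W$. Hence $\Gamma\le\bar W$. Also $X<a$ gives $\Gamma\ge\bar W-a$. Therefore, $P^a$-almost surely,
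$$0\le X_t-(W_t-\bar W_t)\le a\quad\text{for all }t. \tag{8}$$

Define
$$\ell(W)=\sup_{x>0}\frac1x\int_0^1I(\bar W_t-W_t\le x)\,dt.$$
By Lévy's theorem, $\bar W-W$ has the law of the absolute value of a Brownian motion. So $\ell$ is stochastically bounded by twice the supremum over levels of Brownian local time at time 1, which has finite moments of all orders [17]. By (8), $X_t>0$ implies $\bar W_t-W_t\le a$. Thus
$$L^a\le\exp\{\pi^2\ell(W^a)/(8a)\}\quad\text{on }\{L^a>0\}.$$

Take $a_j=\pi^2j/(2\log n)$ and $j^*=\lceil\log n\rceil$, and define
$$q=\sum_{j=1}^{j^*}L^{a_j}\,I\{j-1\le\ell(W^{a_j})<j\},\qquad\hat\theta=\mathbb P_n\big[E(q\mid B)\,Y\big].$$
The weight $E(q\mid B)$ is a known function of the observed history, and it lies between $0$ and $j^*n^{1/4}$. So $\hat\theta$ has standard deviation at most $Cn^{-1/4}\log n$.

It remains to bound the bias. We have
$$E\hat\theta=\sum_{j\le j^*}E^{a_j}\big[f(B)\,I\{j-1\le\ell(W^{a_j})<j\}\big].$$
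Let $W$ be a standard Brownian motion, and let $\tilde f$ be $f$ evaluated at the values of $W-\bar W$ at the visits. We make three replacements.

1. By (8), $E\hat\theta$ differs from $E[\tilde f\,I(\ell<j^*)]$ by at most $\sum_ja_jP(j-1\le\ell<j)\le CE(1+\ell)/\log n$.

2. Since $|f(0)|\le1+E\max_m|B_m|\le C$, we have $\|\tilde f\|_2\le C$. Removing the indicator therefore costs at most $C\|\ell\|_2/j^*\le C/\log n$.

3. Replacing $\bar W$ by the running maximum over visits turns $E\tilde f$ into $\theta$. The cost is at most the expected largest oscillation of $W$ between consecutive visits, which is at most $C\sqrt{(\log K)/K}\le C/\log n$.

Hence $E|\hat\theta-\theta|\le C/\log n$ uniformly over $\mathcal L$. ∎
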